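# CONCEPT ATTRIBUTION WITHOUT GEOMETRY: IDENTIFYING OVERLAPPING CONCEPTS UNDER INDEPENDENT RESAMPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A language model may encode many more concepts than it has dimensions. Existing guarantees for separating concepts from paired contexts limit this superposition: they need either an injective representation or linear independence among the concepts that change together. We show that neither is needed when the concepts are independent and a rewrite redraws each one independently at an unknown rate. For sub-Gaussian additive representations in any fixed dimension, the joint law of a representation and its rewrite determines the number, the rates, and the full distributions of all concepts of dimension at least two. There may be infinitely many concepts, all spanning the same space, together with unknown independent noise. A second rewrite determines every concept, even from a scalar representation. We also recover the contributions of individual contexts in polynomial time, given access to the rewriting procedure. This algorithm needs bounded contributions, independent replacement values, balanced change probabilities, and well-conditioned covariance tensors of a fixed order. It allows dependent change patterns, arbitrary input contexts, and polynomially many full-rank concepts.

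## 1 INTRODUCTION

The representation of a context in a large language model (LLM) is often modeled as a sum of contributions from latent concepts (Liu et al., 2026). Interpreting the model then means splitting this sum. Isolated contexts leave the split ambiguous, which has led to methods that compare related contexts (Joshi et al., 2026). Concept Attribution Analysis (Anonymous, 2027), our starting point, proves that differences between paired representations identify multidimensional contributions. Its proof finds the subspace spanned by each change pattern and intersects these subspaces.

**Challenges.** That argument needs the concepts in any two change patterns to be linearly independent. It does not apply when concepts share directions, or when a rewrite changes enough concepts to fill the representation space. The experiments in Anonymous (2027) show individual attribution collapsing when two concept spaces coincide, and finite-sample recovery is left open. This raises a basic question: can pairing separate concepts that no geometry separates?

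**Key insight.** A pair of representations contains more than its difference. Suppose that a rewrite keeps or redraws each concept independently. The joint moment generating function of the pair is then a product with one factor per concept. We prove that a small piece of the complex zero set of a factor determines the entire distribution of a multidimensional concept, up to a convolution power. This forces the product to factor in only one way, however many concepts there are.

**Contributions.** Sec. 2 defines the model. Sec. 3 treats independent, independently redrawn concepts with a sub-Gaussian sum. One rewrite identifies the law and rate of every concept of dimension at least two (Theorem 3.4), and two rewrites identify the whole model (Theorem 3.5). Single contexts and differences are insufficient even when both laws are known (Proposition 3.7).

Sec. 4 turns from distributions to individual contexts. Given a rewriting procedure with independent replacement values, we compute each bounded contribution of any given context in polynomial time, provided that change probabilities are balanced and covariances are sufficiently distinct (Theorem 4.3).

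These results exchange geometric assumptions for probabilistic ones. They do not subsume Anonymous (2027), which allows dependent concept changes.

## 2 Preliminaries and Problem Setup

### 2.1 Preliminaries: Additive Representations

We write the representation of a context $x$ as

$$f(x)=\beta+B(x)+\sum_{k}C_k(x)+\xi(x)\in\mathbb R^d. \tag{1}$$

Here $\beta$ is a bias, $C_k$ is the contribution of concept $k$, $B$ is a background that rewriting never changes, and $\xi$ is noise. In Anonymous (2027), $C_k(x)$ is a linear image of a concept log-posterior. We allow any vector-valued contribution and absorb means into $\beta$. The *concept change contribution* of a pair is $G_k(x,x')=C_k(x)-C_k(x')$.

### 2.2 Problem Setup: Concepts under Random Rewriting

A *rewrite* $x'$ of $x$ is produced as follows. A set $S$ of concepts is drawn independently of $x$. For $k\in S$, the contribution $C_k$ is replaced by a fresh draw from a centered law $\nu_k\ne\delta_0$. The noise is also redrawn from a centered law, and all these draws are independent. The background and the other contributions are kept. The set $S$ is not observed.

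Put $p_k=\Pr(k\in S)$, $q_k=1-p_k$, and $Q_k=\operatorname{Cov}(\nu_k)$. We call the pair $(p_k,\nu_k)$ a *concept*. Its change space is the range of $Q_k$, and its *dimension* is $\operatorname{rank}Q_k$.

Let $x'$ and $x''$ be conditionally independent rewrites of $x$. We write $X,X',X''$ for the three representations.

**Definition 2.1 (Coinciding models).** Two models *coincide* if they have the same bias, the same background and noise laws, and the same concepts up to a permutation.

## 3 Theory: Identifiability under Complete Overlap

### 3.1 Analytic Intuition for Identifiability

Let $M_k(a)=\int e^{a\cdot c}\,d\nu_k(c)$ for $a\in\mathbb C^d$. Concept $k$ contributes the factor

$$F_k(a,b)=q_kM_k(a+b)+p_kM_k(a)M_k(b) \tag{2}$$

to $\mathbb E e^{a\cdot X+b\cdot X'}$. A single context gives only $\prod_kM_k$, and factors can be moved freely between the terms of that product. The sum in Eq. (2) obstructs such moves.

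**Example 3.1.** For Gaussian concepts, a single context reveals only $\sum_kQ_k$. In contrast, $F_k$ vanishes on the quadric $a^\top Q_kb=\log(p_k/q_k)+i\pi$. This quadric determines $Q_k$ and $p_k$, whatever the ranges of the other covariances.

For a non-Gaussian concept, $M_k$ has a nonempty zero set $Z$, and $F_k$ vanishes whenever both $a$ and $a+b$ lie in $Z$. If $Z$ is curved, the differences $b\in Z-Z$ fill an open set. The shape of $\{F_k=0\}$ near these points then records $M_k(b)$ on that open set.

### 3.2 Identifiability Analysis

**Assumption 3.2 (Independent resampling).** There are finitely or countably many concepts, with $\sum_k\operatorname{tr}Q_k<\infty$. The terms $B(x)$, $C_k(x)$, and $\xi(x)$ are centered and independent. Each $C_k(x)$ has law $\nu_k$, and $\xi(x)$ has the noise law. The events $\{k\in S\}$ are independent, and $0<p_k<1$.

**Assumption 3.3 (Light tails).** There is a $\tau<\infty$ such that $\mathbb Ee^{a\cdot(X-\beta)}\le e^{\tau\|a\|^2}$ for all $a\in\mathbb R^d$.

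Bounded representations, such as normalized LLM states, satisfy Assumption 3.3. Neither assumption relates the number of concepts to $d$. Concepts may be discrete, Gaussian, or identically distributed, and the rates may be arbitrarily close to one.

**Theorem 3.4 (Identifiability from one rewrite).** *Let two models satisfy Assumptions 3.2–3.3 and induce the same law of $(X,X')$.*

*(a) They have the same concepts of dimension at least two, counted with multiplicity.*

*(b) They coincide if one of them has no one-dimensional concept. They also coincide if neither has two one-dimensional concepts on the same line.*

*Proof sketch.* Cancel the concepts common to both models. A prime local factor of a remaining $F_k$ must divide a factor of the other model. We analyze curved, crossing, and parallel zero sets in turn, and then Gaussian concepts. In each case, the matching concept has a cumulant generating function that is an odd multiple of the first. Choosing a concept of largest variance gives a contradiction. See Appendix C.3.

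The remaining case consists of scalar concepts stored along one direction. A second rewrite resolves it.

**Theorem 3.5 (Identifiability from two rewrites).** *For every $d\ge1$, two models that satisfy Assumptions 3.2–3.3 and induce the same law of $(X,X',X'')$ coincide.*

*Proof sketch.* At a zero of order $m$, the factor of a scalar concept begins with the irreducible form $q^2w^m+pq\,y^m+p\,t^m$. We show that its local zero set determines every Taylor coefficient of $M_k$. See Appendix C.4.

**Corollary 3.6 (Attribution).** *In the setting of Theorem 3.4(b) or Theorem 3.5, the conditional law of $(G_k)_k$ given $(X,X')$ is identified up to one permutation. If each $G_k$ is a function of $(X,X')$, these functions are identified almost surely.*

The last sentence is contribution identifiability in the sense of Anonymous (2027). It applies, for example, to any finite number of finite-valued concepts whose possible sums are distinct, when there is no background or noise.

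**Proposition 3.7 (Two obstructions).**

*(a) For every $d$, there are two non-coinciding models satisfying Assumptions 3.2–3.3, each with two bounded full-rank concepts, that have the same law of $X$ and the same law of $X-X'$.*

*(b) Suppose that contributions may have an arbitrary joint law, and that those in $S$ are redrawn conditionally on the others. Then the law of $(X,X')$ does not in general determine that joint law up to permutation, already for nine concepts in $\mathbb R^2$.*

**Discussion: Comparison with Prior Work.** Under Assumption 3.2 with $2\le K<\infty$ concepts, the only maximal change pattern is the set of all concepts. Support Intersection in Anonymous (2027) therefore fails, and Local Directness would force $\sum_k\operatorname{rank}Q_k\le d$. The keep-or-redraw model follows Locatello et al. (2020), who require an invertible observation map. Joshi et al. (2026) require injectivity on the varying concepts. Theorem 3.4 holds for infinitely many concepts in a plane.

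## 4 Concept Attribution by Rewriting

Under complete overlap, $f(x)$ usually does not determine $C_k(x)$. We now recover this vector by rewriting $x$ repeatedly and observing the resulting representations.

This section uses the rewriting procedure of Sec. 2.2 with $2\le K<\infty$ concepts, and it does not use Assumption 3.2. In particular, the events $\{k\in S\}$ may be dependent, and the input contexts are arbitrary.

**Assumption 4.1 (Balanced changes).** There are $\rho,\eta\in(0,1]$ such that, for all $j\ne k$,
$$\Pr(k\in S)\le\rho,\qquad \Pr(j\in S\text{ or }k\in S)\ge(1+\eta)\rho .$$

Thus rates are comparable, and no two concepts nearly always change together. The assumption holds with $\eta=1/2$ if $S$ is uniform given its size and $1\le|S|\le K/2$. This includes the baseline change patterns simulated in Anonymous (2027).

**Assumption 4.2 (Bounded, distinct concepts).** Each term of Eq. (1) has norm at most one at every context. For some integer $\ell\ge1$, the matrix $\mathbf A$ with columns $A_k=\operatorname{vec}(Q_k^{\otimes\ell})$ has full column rank and least singular value at least $\sigma>0$.

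This condition permits identical change spaces. For example, the $d(d+1)/2$ full-rank matrices $I+vv^\top$, with $v=e_i$ or $v=e_i+e_j$ for $i<j$, satisfy it after rescaling, with $\ell=1$ and $\sigma\ge1/\mathrm{poly}(d)$.

Larger $\ell$ permits more concepts. Suppose that the matrices $Q_k/\|Q_k\|_F$ have pairwise inner products at most $\gamma$ and that $K\gamma^\ell\le1/2$. Gershgorin's theorem then gives $\sigma^2\ge\frac12\min_k\|Q_k\|_F^{2\ell}$.

**Theorem 4.3 (Polynomial-time attribution).** *Fix $\ell$ and $\eta$, and suppose that Assumptions 4.1–4.2 hold. There is a randomized algorithm that receives $\rho,\sigma,\varepsilon,\delta$, contexts $x_1,\dots,x_N$, and access to $f$ and to rewriting. With probability at least $1-\delta$, it outputs $K$ and vectors $\widehat C_k(x_i)$ such that, for one permutation $\pi$,*
$$\|\widehat C_{\pi(k)}(x_i)-C_k(x_i)\|\le\varepsilon\qquad\text{for all }i,k.$$
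*Its numbers of queries and arithmetic operations are polynomial in $N,d,1/\rho,1/\sigma,1/\varepsilon,1/\delta$, with a degree depending only on $\ell$ and $\eta$.*

Hence every $G_k(x_i,x_j)$ is recovered to accuracy $2\varepsilon$, even if all concepts differ between the two contexts.

**Extracting Additive Parts.** For a function $\varphi$ of the contributions, let $\mathcal A\varphi$ be the sum of the single-concept terms in its Hoeffding decomposition under $\nu=\bigotimes_k\nu_k$. We also put $\mathcal Af=\sum_kC_k$. Under repeated rewriting, single-concept terms decay more slowly than interactions. A signed average along chains of rewrites therefore estimates $\mathcal A\varphi(x)$.

**Tagging Contributions by Covariance.** Let $\varphi=\sum_k\varphi_k(C_k)$ have centered scalar terms, and let $\psi$ and $\chi$ have the same form. Put $\varphi\circ\psi=\mathcal A(\varphi\psi)$ and define

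$$\begin{aligned}2\,\mathcal T(\varphi,\psi,\chi)={}&(\varphi\circ\chi)\circ\psi+(\psi\circ\chi)\circ\varphi-(\varphi\circ\psi)\circ\chi-\mathcal A(\varphi\psi\chi)\\&+\varphi\,\mathbb E_\nu[\psi\chi]+\psi\,\mathbb E_\nu[\varphi\chi]+\chi\,\mathbb E_\nu[\varphi\psi].\end{aligned}\tag{3}$$

Lemma D.2 shows that $\mathcal T(\varphi,\psi,\chi)=\sum_k\mathbb E_\nu[\varphi_k\psi_k]\,\chi_k$. So we can multiply each hidden term by its own covariance before knowing either of them. Starting from $W_0=\mathcal Af$, the entrywise recursion $W_{j+1}=\mathcal T(W_0,W_0,W_j)$ gives

$$W_j(x)=\sum_kQ_k^{\otimes j}\otimes C_k(x),\qquad \mathbb E_\nu[W_{j-1}\otimes W_0]=\sum_kQ_k^{\otimes j}. \tag{4}$$

**Recovering Contributions.** The second identity, with $j=2\ell$ and $j=3\ell$, yields $\mathbf A$ by tensor decomposition. The first, with $j=\ell$, is then a full-rank linear system for the vectors $C_k(x)$. Appendix D gives the proof.

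## 5 Discussion

Under independent resampling and light tails, the dimension of a representation places no limit on the number of identifiable concepts. The information that separates overlapping concepts lies in the joint law of the endpoints, and taking a difference can destroy it. When rewrites can be requested, and under the conditions of Sec. 4, the contributions of each context can also be computed efficiently. A natural next question is which forms of dependence between replacement values preserve these conclusions.

# Appendix

## A Related Work

**Identifiability in Superposition.** Besides the paired methods discussed in Sec. 3, recent results assume an injective generator (Zheng et al., 2026), or sparse latents with a spark condition (Zhou & Klindt, 2026). Overcomplete independent component analysis recovers the distinct directions of scalar sources, with restrictions on Gaussian sources (Kagan et al., 1973; Eriksson & Koivunen, 2004; Wang & Seigal, 2024; Forré, 2026). It cannot in general separate sources with the same direction, because convolution factorization is not unique (Linnik & Ostrovskii, 1977).

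**Repeated Measurements and Zero Sets.** With no concepts, our model is the repeated-measurement model of Kotlarski (1967). The closest technique is that of Gassiat et al. (2022), who use complex zeros and Hadamard's theorem to separate one signal from unknown noise. Separating convolution factors through zero sets in several variables also appears in Lane & Bates (1987). What is new here is the rigidity of the factors in Eq. (2), which needs no genericity and allows different concepts to share zeros.

**Resampling and Tensor Methods.** It is classical that the decomposition of Hoeffding (1948) diagonalizes resampling operators; see O'Donnell (2014, Chapter 8). Our last step is the standard whitening method for tensors (Anandkumar et al., 2014). Moments of Gaussian mixtures provide only symmetrized powers of covariances, which are harder to decompose (Bafna et al., 2022). Eq. (3) produces the unsymmetrized powers, needs no Gaussianity, and attaches these powers to individual contributions.

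## B Limitations

All results assume exact additivity and independent replacement values. We have not tested these assumptions on LLMs. Theorems 3.4 and 3.5 are population statements without convergence rates. We do not know whether one rewrite always separates several one-dimensional concepts on the same line. Theorem 4.3 requires active rewriting, and the degree of its polynomial is large.

## C Proofs

### C.1 Notation and Formal Setup

The *initial form* of a nonzero holomorphic germ is its lowest-degree homogeneous Taylor term. A *unit* is a germ that does not vanish at the base point. We use three classical facts.

1. Holomorphic germs form a unique factorization domain. The zero set of a nonzero entire function is a locally finite union of irreducible hypersurfaces, each with a well-defined multiplicity, and its smooth points are dense (Gunning & Rossi, 1965). Initial forms multiply, so a germ with an irreducible initial form is prime.
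2. In one variable, an entire quotient of entire functions of order at most two has order at most two. A zero-free entire function of order at most two is the exponential of a polynomial of degree at most two (Levin, 1980, Chapter I).
3. Over a field containing $\mathbb C$, the polynomial $z^D-u$ with $u\neq0$ is irreducible unless $u$ is a $j$th power for some prime $j\mid D$ (Lang, 2002, Theorem VI.9.1).

Consider two models satisfying Assumptions 3.2–3.3 with the same pair law. Their biases agree, so we take $\beta=0$.

By Jensen's inequality, every subsum of Eq. (1) satisfies Assumption 3.3. Its transform is therefore entire and bounded in modulus by $e^{\tau\|a\|^2}$. Independence gives

$$\mathbb Ee^{a\cdot X+b\cdot X'}=M_B(a+b)M_\xi(a)M_\xi(b)\prod_kF_k(a,b). \tag{5}$$

To control infinite products, let $Y$ be the part of $a\cdot X+b\cdot X'$ due to any set of concepts with indices above $n$. Then
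$$|\mathbb Ee^Y-1|\le(\mathbb E|Y|^2)^{1/2}(\mathbb Ee^{2|Y|})^{1/2}\longrightarrow0$$
locally uniformly in $(a,b)$ as $n\to\infty$. Near each point, Eq. (5) is thus a finite product times a unit. The same holds for three representations.

We now cancel all concepts common to the two models, with multiplicity. The canceled product is a nonzero entire function, so the transforms still agree. **From here on, the two models have no concept in common.** Since the traces are summable, every nonempty family of remaining concepts has a member of largest trace.

A concept whose transform $M$ has no zeros is Gaussian, by Fact 2 applied on every complex line through the origin. We call a non-Gaussian concept

- *curved* if some component of $\{M=0\}$ is not a hyperplane;
- *crossing* if all components are hyperplanes and they are not all parallel;
- *parallel* otherwise.

### C.2 Lemmas

**Lemma C.1 (Parallel concepts).** *For a parallel concept, a real rotation gives coordinates $a=(a_1,a')$ in which*
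$$M(a)=M(a_1,0)\,e^{H(a)},\qquad H(a)=\tfrac12a'^\top Q'a'+a_1\,v\cdot a'.$$
*Here $Q'$ is the covariance of the last $d-1$ coordinates. In particular, $Q'\ne0$ if the concept has dimension at least two.*

*Proof.* A zero hyperplane $\{\lambda\cdot a=z\}$ avoids $\mathbb R^d$, where $M>0$. So $\lambda$ does not map $\mathbb R^d$ onto $\mathbb C$, and it is a multiple of a real vector. Rotate this vector to $e_1$.

Then $M$ is a Weierstrass product in $a_1$ times a zero-free entire function. Hence $M(a)/M(a_1,0)=e^{H(a)}$, with $H$ entire and $H(a_1,0)=0$. By Fact 2 on each line through the origin, $H$ is a polynomial of degree at most two. Centering removes its linear part, and the Hessian of $\log M$ at zero is the covariance. □

**Lemma C.2 (An irreducible form).** *Let $P$ be a homogeneous polynomial of degree $D\ge1$ that is not a proper power, and let $\mu\ne0$. Then $P(w)-\mu P(a)$ is irreducible. If it divides $\tilde q\tilde P(w)+\tilde p\tilde P(a)$, where $\tilde P\ne0$ is homogeneous and $\tilde p,\tilde q>0$, then $\tilde P$ is a constant multiple of $P^n$ for some $n\ge1$, and $\mu^n=-\tilde p/\tilde q$.*

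*Proof.* A nontrivial factorization would have homogeneous factors of positive degree. Substitute $a=za_0$, where $\mu P(a_0)=1$. This gives a nontrivial factorization of $P(w)-z^D$, contradicting Fact 3 and Gauss's lemma.

For the second claim, fix $a_0$ with $P(a_0)\tilde P(a_0)\ne0$. Then $\tilde P$ is a nonzero constant on $\{w:P(w)=\mu P(a_0)\}$. This set is invariant under multiplication by $D$th roots of unity, so $\deg\tilde P=nD$ for an integer $n$. Every $w$ with $P(w)\ne0$ is a multiple of a point in this set. By homogeneity, $\tilde P/P^n$ is constant. Substitution gives $\tilde q\mu^n+\tilde p=0$, which also excludes $n=0$. □

For the next lemma we use coordinates $(a,w)$ with $w=a+b$. We write $L=\log M$ near the origin, so $L(0)=0$ and $\nabla L(0)=0$.

**Lemma C.3 (Local matching).** *Let $(p,\nu)$ be a remaining concept of either model. Suppose that $M=h^m$ near a zero $\zeta$, where the initial form $P$ of $h$ is not a proper power. Put $\mu=(p/q)^{1/m}e^{i\pi/m}$ and define the germ*
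$$\Gamma(a,w)=h(w)-\mu\,h(a)\,e^{L(w-a)/m}\qquad\text{at }(\zeta,\zeta).$$
*The other model has a remaining concept $(\tilde p,\tilde\nu)$ with the following properties.*

*(i) The initial form of $\tilde M$ at $\zeta$ is a constant multiple of $P^n$, where $n\ge m$. If $n=m$, then $\tilde p=p$.*

*(ii) Put $\Lambda=\tilde L-(n/m)L$. If $\tilde M=h^ne^R$ for a holomorphic germ $R$ at $\zeta$, then*
$$R(w)-R(a)=\Lambda(w-a)\qquad\text{on }\{\Gamma=0\}. \tag{6}$$
*In that case, Eq. (6) holds for all $a,w\in Z=\{h=0\}$ near $\zeta$, and $R$ is constant on each connected submanifold of $Z$.*

*(iii) If $\Lambda\equiv0$, the two concepts have the same zero set and dimension, and $\operatorname{tr}\tilde Q>\operatorname{tr}Q$.*

*Proof.* Since $\mu^m=-p/q$,
$$F=q\Big[h(w)^m-\big(\mu h(a)e^{L(w-a)/m}\big)^m\Big],$$
so $\Gamma$ divides $F$. In coordinates centered at $(\zeta,\zeta)$, the initial form of $\Gamma$ is $P(w)-\mu P(a)$. Thus $\Gamma$ is prime by Lemma C.2, and it divides one of the factors of the other model in Eq. (5).

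The factor $\tilde M_\xi(w-a)$ is a unit. The initial forms of $\tilde M_B(w)$ and $\tilde M_\xi(a)$ involve only one of $w$ and $a$, so $P(w)-\mu P(a)$ divides neither. Hence $\Gamma$ divides a concept factor $\tilde F$.

The initial form of $\tilde F$ is $\tilde q\tilde P(w)+\tilde p\tilde P(a)$, where $\tilde P$ is that of $\tilde M$ at $\zeta$. Lemma C.2 gives $\tilde P\propto P^n$ and $\mu^n=-\tilde p/\tilde q<0$. Therefore $n/m$ is a positive odd integer, and (i) follows.

For (ii), substitute for $h(w)$ in $\tilde F$ to obtain
$$\tilde F\equiv\tilde p\,h(a)^n e^{R(a)+\tilde L(w-a)}\Big[1-e^{R(w)-R(a)-\Lambda(w-a)}\Big]\pmod\Gamma .$$
The prime $\Gamma$ does not divide $h(a)$, so the bracket vanishes on $\{\Gamma=0\}$. Its exponent is zero at $(\zeta,\zeta)$, which gives Eq. (6). Clearly $Z\times Z\subset\{\Gamma=0\}$. Differentiate Eq. (6) in $w$ along a submanifold of $Z$, at $w=a$. Since $\nabla\Lambda(0)=0$, the tangential derivative of $R$ vanishes.

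For (iii), $\Lambda\equiv0$ gives $\tilde M^m=M^n$ on $\mathbb C^d$ and $\tilde Q=(n/m)Q$. If $n=m$, the two concepts would be equal, and they would have been canceled. So $n>m$. □

**Lemma C.4 (Gaussian concepts).** *If every remaining non-Gaussian concept is one-dimensional, no Gaussian concept of dimension at least two remains. If no non-Gaussian concept remains, no concept remains at all.*

*Proof.* In either case, take a Gaussian concept of largest trace among those to be excluded. Put $\gamma=\log(p/q)+i\pi$ and $g(a,b)=a^\top Qb-\gamma$. Then $F=pM(a)M(b)(1-e^g)$. The polynomial $g$ is irreducible: in any factorization one factor is free of $a$, and that factor must divide $\gamma\ne0$.

Choose a real $v$ with $v^\top Qv=1$, and let $\Sigma$ be the germ of $\{g=0\}$ at $(v,\gamma v)$. Its normal is $(Qb,Qa)$, and the vectors $Qa$, $Qb$, and $Qa-Qb$ are nonzero. So $\Sigma$ is smooth, and each of $a$, $b$, and $a+b$ is a submersion from $\Sigma$ to $\mathbb C^d$. Consequently no background or noise factor vanishes on $\Sigma$. Some concept factor $\tilde F$ of the other model must vanish there.

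Suppose that this concept is one-dimensional, with direction $e$. Then $\tilde F$ is a nonzero function of $(e\cdot a,e\cdot b)$, so this map is nowhere a submersion on $\Sigma$. It follows that $(Qb,Qa)\in\mathbb Ce\times\mathbb Ce$ throughout $\Sigma$. Since $a$ covers an open set, $\operatorname{rank}Q=1$.

In both cases of the lemma, the matching concept is therefore Gaussian. Hence $a^\top\tilde Qb=\tilde\gamma$ on $\Sigma$, for some $\tilde\gamma\in\log(\tilde p/\tilde q)+i\pi(2\mathbb Z+1)$. Irreducibility of $g$ gives $\tilde Q=\theta Q$ and $\tilde\gamma=\theta\gamma$, necessarily with $\theta>0$. Comparing imaginary parts shows that $\theta$ is an odd integer. The value $\theta=1$ gives a common concept, and $\theta>1$ contradicts maximality. □

### C.3 Proof of Identifiability from One Rewrite

*Proof of Theorem 3.4.* In each of Steps 1–3, we suppose that a concept of the stated kind remains, and choose one of largest trace over both models. It suffices to prove $\Lambda\equiv0$ in Lemma C.3, because part (iii) then contradicts this choice.

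*Step 1: curved concepts.* Choose $\zeta$ on a component of $\{M=0\}$ that is not a hyperplane. Take it to be a smooth point of the zero set of the common single-context transform. Near $\zeta$, every factor of that transform is a power of one smooth defining function times a unit. We can thus write $M=h^m$ with $\nabla h(\zeta)\ne0$, and the matching transform has the form $h^ne^R$.

By Lemma C.3(ii), $R$ is constant on a small connected piece $Z$ of $\{h=0\}$, and $\Lambda$ vanishes on $Z-Z$. The piece $Z$ does not lie in a hyperplane, since otherwise its whole irreducible component would. So two of its points have different tangent hyperplanes. At that pair, the map $(a,w)\mapsto w-a$ is a submersion. Thus $Z-Z$ has interior, and $\Lambda\equiv0$.

*Step 2: crossing concepts.* Let $\zeta$ lie on two nonparallel zero hyperplanes $Z_1,Z_2$ of $M$. No curved concept remains. Near $\zeta$, every remaining concept transform is therefore a product of affine forms times a unit, and so equals its initial form times a unit.

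Let $m$ be the greatest common divisor of the multiplicities of the zero hyperplanes of $M$ through $\zeta$. Then $M=h^m$, and the initial form of $h$ is not a proper power. Lemma C.3(i) gives $\tilde M=h^ne^R$. By part (ii), $R$ equals $R(\zeta)$ on both $Z_1$ and $Z_2$ near $\zeta$. Differences of such points fill a neighborhood of zero, so $\Lambda\equiv0$.

*Step 3: parallel concepts of dimension at least two.* Use the coordinates of Lemma C.1. Take a zero $\zeta=(z,0)$ of order $m$, and note that $z\ne0$. We may write $h(a)=h_1(a_1)e^{H(a)/m}$, where $h_1$ has a simple zero at $z$.

By Steps 1–2, the matching concept is parallel. By Lemma C.3(i), its zero hyperplanes have the same direction. So $\tilde M(a)=\tilde M(a_1,0)e^{\tilde H(a)}$, and Lemma C.3(ii) applies with
$$R(a)=R_1(a_1)+J(a),\qquad\Lambda(b)=\Lambda_1(b_1)+J(b),\qquad J=\tilde H-(n/m)H.$$
Since $R$ is constant on $\{a_1=z\}$, so is $J$. The form of $H$ and $\tilde H$, together with $z\ne0$, forces $J=0$. Eq. (6) becomes

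$$R_1(w_1)-R_1(a_1)=\Lambda_1(w_1-a_1)\qquad\text{on }\{\Gamma=0\}. \tag{7}$$

The equation $\Gamma=0$ reads
$$h_1(w_1)=\mu h_1(a_1)\exp\frac{L(w_1-a_1,0)+H(a)+H(w-a)-H(w)}{m}.$$
By the implicit function theorem, it defines $w_1$ as a holomorphic function of $(a_1,a',w')$.

Fix $a_1\ne z$ near $z$. If $w_1$ were constant in $(a',w')$, then $H(a)+H(w-a)-H(w)$ would be constant too. But its quadratic part in these variables is $-a'^\top Q'(w'-a')\not\equiv0$. Hence $w_1$ covers an open set.

By the identity theorem, Eq. (7) holds for all $(a_1,w_1)$ near $(z,z)$. Its mixed derivative gives $\Lambda_1''=0$. Since $\Lambda_1(0)=\Lambda_1'(0)=0$, we have $\Lambda\equiv0$.

*Step 4: part (a).* Every remaining non-Gaussian concept is now one-dimensional. By Lemma C.4, no concept of dimension at least two remains. This proves (a).

*Step 5: one-dimensional concepts.* If one model has no one-dimensional concept, it has no remaining concept. Lemma C.3 then excludes non-Gaussian concepts from the other model.

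Suppose instead that neither model has two one-dimensional concepts on a line. Let a non-Gaussian concept remain, with transform $M(a_1)$. Lemma C.3(i) matches each of its zeros to a zero of at least the same order, belonging to the unique concept $\tilde M(a_1)$ of the other model on that line. By symmetry, the zeros and their orders agree, and $\tilde p=p$.

Fact 2 and centering give $\tilde M=Me^{\kappa a_1^2}$ for some $\kappa$. Eq. (6) then gives $\kappa a_1(w_1-a_1)=0$ on $\{\Gamma=0\}$. On this set,
$$w_1-z=\mu(a_1-z)+O(|a_1-z|^2),$$
with $\mu\ne1$ and $z\ne0$. So $\kappa=0$ and the two concepts are equal, a contradiction.

In both cases, Lemma C.4 shows that no concept remains.

*Step 6: background and noise.* Let $\Lambda_B$ and $\Lambda_\xi$ be the differences between the two models' cumulant generating functions for these terms. Eq. (5) now gives
$$\Lambda_B(a+b)+\Lambda_\xi(a)+\Lambda_\xi(b)=0$$
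near zero. As in Kotlarski (1967), the mixed derivatives show that $\Lambda_B$ is affine. Centering gives $\Lambda_B=0$, and hence $\Lambda_\xi=0$. □

### C.4 Proof of Identifiability from Two Rewrites

*Proof of Theorem 3.5.* The pair laws agree, so only one-dimensional concepts remain after cancellation. By Lemma C.4 and Step 6, it suffices to exclude the non-Gaussian ones.

The transform of $(X,X',X'')$ at $(a,b,c)$ is the product of $M_B(a+b+c)M_\xi(a)M_\xi(b)M_\xi(c)$ and the concept factors
$$q^2M(a+b+c)+pqM(a+b)M(c)+pqM(a+c)M(b)+p^2M(a)M(b)M(c).$$

*Step 1: a prime factor.* Let a remaining concept have transform $M(a_1)$, with a zero $z$ of order $m$. Let $Y(s)=s^m+O(s^{m+1})$ be the corresponding constant multiple of $M(z+s)$. Work at $(a,b,c)=(0,ze_1,0)$, and put
$$t=b_1-z,\qquad y=t+a_1,\qquad w=y+c_1 .$$
Up to a constant, the concept factor is
$$\Psi=q^2Y(w)+pqY(y)M(w-y)+Y(t)\big[pqM(w-t)+p^2M(y-t)M(w-y)\big].$$
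Its initial form is
$$\Psi_0=q^2w^m+pq\,y^m+p\,t^m .$$
This form defines a smooth projective plane curve, so it is irreducible. Hence $\Psi$ is prime and divides a factor of the other model.

In the vector coordinates $(b,a+b,a+b+c)$, the initial forms of the background and noise factors do not involve $a+b$. They are therefore not divisible by $\Psi_0$. A nonunit concept factor of the other model has an irreducible initial form of the same shape as $\Psi_0$, with its own direction, order, and rate. The two forms must be proportional, so their directions, orders, and rates agree. With the same normalization, $\tilde\Psi=U\Psi$ for a unit $U$ that equals one at the base point.

*Step 2: the first discrepancy.* The concepts are distinct, so $\tilde M\ne M$. There is thus an integer $j\ge1$ such that
$$\tilde Y/Y=1+\alpha s^j+O(s^{j+1}),\qquad\tilde M/M=1+\kappa s^j+O(s^{j+1}),\qquad(\alpha,\kappa)\ne(0,0).$$
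The difference $\tilde\Psi-\Psi$ has no terms of degree below $m+j$. Its term of that degree is
$$\begin{aligned}\Delta={}&\alpha\big[q^2w^{m+j}+pq\,y^{m+j}+p\,t^{m+j}\big]\\&+\kappa\big[pq\,y^m(w-y)^j+t^m\{pq(w-t)^j+p^2(y-t)^j+p^2(w-y)^j\}\big].\end{aligned}$$
Since $\tilde\Psi-\Psi=(U-1)\Psi$, the form $\Psi_0$ divides $\Delta$.

*Step 3: the discrepancy vanishes.* If $j=1$, centering gives $\kappa=0$. If $j\ge2$, consider the point $y=t=1$, $w=\omega$, where $q^2\omega^m=-(1-q^2)$. Both $\Psi_0$ and $(\partial_y-q\partial_t)\Psi_0$ vanish there. At that point we therefore have
$$0=(\partial_y-q\partial_t)\Delta=-\kappa\,j\,p(1-q^2)(\omega-1)^{j-1}.$$
As $\omega\ne1$, again $\kappa=0$.

Finally, take $w=0$, $t=1$, and $y^m=-1/q$. Then $\Psi_0=0$, so
$$0=\Delta=\alpha p(1-y^j).$$
Since $|y|>1$, we get $\alpha=0$. This contradicts $(\alpha,\kappa)\ne(0,0)$. □

### C.5 Attribution and Obstructions

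*Proof of Corollary 3.6.* After relabeling, coinciding models give the same joint law of $(X,X',(G_k)_k)$. This law determines the conditional laws and every almost-sure identity of the form $G_k=g_k(X,X')$. □

*Proof of Proposition 3.7.* (a) Let $V,V'$ be independent copies of a bounded centered vector with full-rank covariance and a nonzero third moment tensor. Give the first model the concept laws of $V+V'$ and $-V-V'$. Give the second model two concepts with the law of $V-V'$. Let all rates be $1/2$, with no background or noise.

If $\phi$ is the characteristic function of $V$, then in both models $X$ has characteristic function $|\phi|^4$, and $X-X'$ has characteristic function $(1+|\phi|^4)^2/4$. Only the second model has symmetric concepts.

(b) Let nine contributions take values in $\{0,e_1,e_2\}$, and select each independently with probability $1/2$. Strictly positive joint laws form an open set of dimension $3^9-1$. The pair law depends continuously on the joint law and has at most $10^4$ coordinates. Take a small open ball of joint laws in which no two distinct points are related by a permutation of the concepts. Since $3^9-1>10^4$, invariance of domain shows that the map to pair laws is not injective on this ball. □

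## D Analysis of the Attribution Algorithm

Assumption 4.2 implies $K\le d^{2\ell}$. Throughout this appendix, degrees of polynomials may depend on $\ell$ and $\eta$.

Call a function of the context *accessible* if it is bounded by $\mathrm{poly}(d)$ and can be estimated at every context, to error $\varepsilon$ with failure probability $\delta$, at cost $\mathrm{poly}(d,1/\rho,1/\varepsilon,1/\delta)$. The entries of $f$ are accessible. So are sums and products of a bounded number of accessible functions.

### D.1 Extracting Additive Parts

Let $E_k$ integrate the $k$th contribution against $\nu_k$. A bounded function of the contributions has the pointwise Hoeffding decomposition
$$\varphi=\sum_{T\subseteq[K]}\varphi_T,\qquad\varphi_T=\prod_{k\in T}(I-E_k)\prod_{k\notin T}E_k\,\varphi,$$
with $\|\varphi_T\|_\infty\le2^{|T|}\|\varphi\|_\infty$. Its *degree* is the largest $|T|$ with $\varphi_T\ne0$, and $\mathcal A\varphi=\sum_k\varphi_{\{k\}}$.

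Let $\mathcal P\varphi(x)=\mathbb E[\varphi(x')\mid x]$. On functions of the contributions, $\mathcal P$ is the average of $\prod_{k\in S}E_k$ over $S$. Hence

$$\mathcal P\varphi_T=\Pr(S\cap T=\varnothing)\,\varphi_T. \tag{8}$$

We also have $\mathcal P(\beta+B)=\beta+B$ and $\mathcal P\xi=0$.

**Lemma D.1 (Additive filter).** *The entries of $\mathcal Af$ are accessible. If $\varphi$ is an accessible function of the contributions of degree at most three, then $\mathcal A\varphi$ and $\mathbb E_\nu\varphi$ are accessible.*

*Proof.* Assumption 4.1 gives $\eta\rho\le p_k\le\rho\le1/(1+\eta)$. Put $n=\lceil1/\rho\rceil$. By Eq. (8), the eigenvalues of $\mathcal P^n$ on single-concept terms lie in
$$I_1=[(1-\rho)^n,\ (1-\eta\rho)^n].$$
Its eigenvalues on constants, background, interactions, and noise lie in
$$I_0=\{1\}\cup[0,\ (1-\rho)^n(1-\eta\rho)^n].$$
We have $(1-\eta\rho)^n\le e^{-\eta}$. Since $(1-\rho)^{1/\rho}$ is decreasing in $\rho$, we also have $(1-\rho)^n\ge(1-\rho)^{2/\rho}\ge(\eta/2)^4$. Thus $I_0$ and $I_1$ are at distance at least
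$$g=(\eta/2)^4(1-e^{-\eta}).$$

Define the Bernstein polynomial
$$u(s)=\Pr\big[\operatorname{dist}(\mathrm{Bin}(D,s)/D,\ I_1)\le g/2\big]=\sum_{j=0}^Du_js^j .$$
By Hoeffding's inequality, it is within $2e^{-Dg^2/2}$ of one on $I_1$, and within the same distance of zero on $I_0$. Expanding the binomial probabilities gives $\sum_j|u_j|\le3^D$.

Let $\varphi$ be an entry of $f$, or a function as in the statement. It is a sum of $O(K^3)$ polynomially bounded eigenfunctions. Some $D=O(g^{-2}\log(\mathrm{poly}(d)/\varepsilon))$ therefore gives
$$\Big\|\sum_{j=0}^Du_j\mathcal P^{nj}\varphi-\mathcal A\varphi\Big\|_\infty\le\varepsilon/2 .$$
Estimate each $\mathcal P^{nj}\varphi(x)$ to error $3^{-D}\varepsilon/2$ by averaging estimates of $\varphi$ at the ends of independent chains of $nj$ rewrites. Because $3^D=\mathrm{poly}(d,1/\varepsilon)$, Hoeffding's inequality and a union bound give polynomial cost.

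For the mean, note that after $t$ rewrites every concept has been redrawn, except with probability at most $Ke^{-\eta\rho t}$. Conditionally on all having been redrawn, the contributions have law $\nu$. Averaging over such chains estimates $\mathbb E_\nu\varphi$ at polynomial cost. □

### D.2 Tagging Contributions by Covariance

**Lemma D.2 (Covariance identity).** *For additive functions with bounded centered terms, $\mathcal T(\varphi,\psi,\chi)=\sum_k\mathbb E_\nu[\varphi_k\psi_k]\,\chi_k$.*

*Proof.* Put
$$\Omega=\sum_k\big(\varphi_k\psi_k\chi_k-\mathbb E_\nu[\varphi_k\psi_k\chi_k]\big),\qquad J_\chi=\sum_k\mathbb E_\nu[\varphi_k\psi_k]\chi_k,$$
and define $J_\varphi$ and $J_\psi$ symmetrically.

A product of centered terms from two or more distinct concepts has no additive part. Hence $\varphi\circ\psi=\sum_k(\varphi_k\psi_k-\mathbb E_\nu[\varphi_k\psi_k])$, and
$$(\varphi\circ\psi)\circ\chi=\Omega-J_\chi .$$

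In $\varphi\psi\chi$, the terms with three equal indices have additive part $\Omega$. For $j\ne k$, the term $\varphi_j\psi_j\chi_k$ has additive part $\mathbb E_\nu[\varphi_j\psi_j]\chi_k$. Summing over all terms gives
$$\mathcal A(\varphi\psi\chi)=\Omega+\varphi\,\mathbb E_\nu[\psi\chi]+\psi\,\mathbb E_\nu[\varphi\chi]+\chi\,\mathbb E_\nu[\varphi\psi]-J_\varphi-J_\psi-J_\chi .$$
Substituting into the right side of Eq. (3) leaves $2J_\chi$. □

### D.3 Proof of Polynomial-Time Attribution

*Proof of Theorem 4.3. Step 1: estimating tensors.* Lemma D.2 and induction prove Eq. (4). Each step of the recursion applies Lemma D.1 a bounded number of times per entry, always to a function of degree at most three. Since $\ell$ is fixed, all entries of $W_0,\dots,W_{3\ell}$ are accessible.

At polynomial cost, and with failure probability at most $\delta/2$, we can therefore estimate
$$T_2=\sum_kA_kA_k^\top,\qquad T_3=\sum_kA_k^{\otimes3},\qquad W_\ell(x_i)=\sum_kA_kC_k(x_i)^\top$$
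to any inverse-polynomial accuracy. We symmetrize the estimates of $T_2$ and $T_3$.

*Step 2: recovery from exact tensors.* Since $\|A_k\|\le1$, the matrix $T_2$ has exactly $K$ nonzero eigenvalues, all in $[\sigma^2,K]$. Put $V=(T_2^+)^{1/2}$. The vectors $o_k=VA_k$ are orthonormal. For a standard Gaussian vector $z$,
$$V\,T_3(\cdot,\cdot,Vz)\,V=\sum_k\langle o_k,z\rangle\,o_ko_k^\top .$$
The coefficients $\langle o_k,z\rangle$ are independent standard Gaussians. With probability at least $1-\delta/2$, they differ from each other and from zero by at least $\delta/(4K^2)$, and $\|z\|^2\le4d^{2\ell}/\delta$.

The eigenvectors for the $K$ eigenvalues of largest modulus are then the $o_k$, up to order and sign. The formula
$$A_k=T_3(Vo_k,Vo_k,\cdot)$$
removes the signs. Finally, the rows of $\mathbf A^+W_\ell(x_i)$ are the vectors $C_k(x_i)$, in the same order for every $i$.

*Step 3: stability.* If the error in $T_2$ is below $\sigma^2/4$, Weyl's inequality shows that exactly $K$ estimated eigenvalues exceed $\sigma^2/2$.

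Compute $V$ by applying to $T_2$ the function that is zero below $\sigma^2/4$, equals $s^{-1/2}$ above $\sigma^2/2$, and is linear in between. This function has Lipschitz constant $O(\sigma^{-3})$. It has the same constant on symmetric matrices in the Frobenius norm.

By the Davis–Kahan theorem, a symmetric perturbation of norm $\epsilon'$ moves the unit eigenvector of a simple eigenvalue with gap $\Delta$ by at most $2^{3/2}\epsilon'/\Delta$, up to sign (Yu et al., 2015). Here $\Delta\ge\delta/(4K^2)$.

The remaining operations are multilinear maps of polynomially bounded inputs and the inversion of $\mathbf A^\top\mathbf A\succeq\sigma^2I$. For a sufficiently small inverse-polynomial input error, the output error is thus at most a polynomial multiple of it. Choosing the accuracy in Step 1 accordingly proves the theorem. □
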